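# OPTIMAL RATES FOR DISTRIBUTED LEARNING WITH RANDOM FEATURES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Liu, Liu and Wang (2021) states that distributed kernel ridge regression with random features (DKRR-RF) has expected excess risk $\mathcal O(N^{-1/2})$ with $N$ samples, $\sqrt N$ machines and $\sqrt N$ features. Faster rates hold under source and capacity conditions. We give a short proof over the whole parameter range. It rests on a resolvent identity, a leave-one-out identity and a split of the features into two halves. The only concentration result it uses is Bernstein's inequality for vectors, and no logarithm is lost in the number of machines or features. With two more standard tail inequalities, the same lemmas give bounds in probability for up to $\sqrt N/\log N$ machines, with or without communications.

## 1 INTRODUCTION

Kernel ridge regression (KRR) attains minimax rates (Caponnetto & De Vito, 2007), but a direct solution takes cubic time. One remedy is to average estimators trained on separate machines (Zhang et al., 2015). Another is to replace the kernel by random features (Rahimi & Recht, 2007). Liu et al. (2021) showed that the two can be combined while the number of machines grows with the sample size. Their proof in expectation passes through eight propositions and eight lemmas, and it imports the approximation theory of random features from earlier papers.

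That proof and the imported results both compare empirical and population covariances in operator norm. We show that this comparison is unnecessary. First, we bound the risk for fixed features using only second moments. Second, we bound the effect of the features by testing a resolvent in one direction at a time. These two steps prove the main theorem (Appendices B and C). Finally, we reuse them for the companion bounds in probability (Appendix D).

**Related Work**

*Distributed learning.* Operator analyses of averaged KRR include Lin et al. (2017) and Lin & Cevher (2020). Lin et al. (2020) added communications, and Li et al. (2019) added random features. Leave-one-out analyses of KRR go back to Bousquet & Elisseeff (2002) and Zhang (2003). The closest to ours are Sun & Wu (2021), who allow $\sqrt N$ machines for the exact kernel, and Mourtada & Rosasco (2022), who treat one machine without matrix concentration.

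*Random features.* The feature counts below are due, up to a logarithm, to Rudi & Rosasco (2017). The logarithm persists in recent extensions such as Wang (2026). Lanthaler & Nelsen (2023) removed it, without matrix concentration, for a single machine at the rate $N^{-1/2}$.

## 2 BACKGROUND

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d. sample from $\rho$, with $|y|\le\zeta$. Write $f_\rho(x)=\mathbb E[y\mid x]$ and $\mathcal E(f)=\mathbb E(f(x)-y)^2$. The space $L^2(\rho_{\mathcal X})$ is assumed separable, and its norm is $\|\cdot\|_\rho$.

**KRR with Random Features (KRR-RF)**

The kernel is $K(x,x')=\mathbb E_\omega[\psi(x,\omega)\psi(x',\omega)]$, where $|\psi|\le\tau$ almost surely. Its reproducing kernel Hilbert space is $\mathcal H_K$. Draw $\omega_1,\dots,\omega_M$ i.i.d. and independently of $\mathcal D$, and put $\phi(x)=M^{-1/2}(\psi(x,\omega_l))_{l\le M}$. Thus $\|\phi(x)\|\le\tau$. Ridge regression on all the data gives
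$$w_{\mathcal D}=A_{\mathcal D}^{-1}\frac1N\sum_{i=1}^Ny_i\phi(x_i),\qquad A_{\mathcal D}=C_{\mathcal D}+\lambda,\qquad C_{\mathcal D}=\frac1N\sum_{i=1}^N\phi(x_i)\phi(x_i)^\top .$$

**Distributed KRR with Random Features (DKRR-RF)**

Partition $\mathcal D$ into sets $\mathcal D_1,\dots,\mathcal D_m$ of size $n=N/m$. Define $w_j,A_j,C_j$ from $\mathcal D_j$ by the same formulas. The estimator is
$$\bar f^0=\langle\bar w^0,\phi(\cdot)\rangle,\qquad \bar w^0=\frac1m\sum_{j=1}^mw_j .$$

## 3 DKRR-RF WITH COMMUNICATIONS

In each round the machines apply their inverse Hessians to the global gradient $A_{\mathcal D}(w-w_{\mathcal D})$, and the results are averaged:
$$\bar w^{p}=\bar w^{p-1}-HA_{\mathcal D}(\bar w^{p-1}-w_{\mathcal D}),\qquad H=\frac1m\sum_{j=1}^mA_j^{-1}.\tag{1}$$
Put $\bar f^p=\langle\bar w^p,\phi(\cdot)\rangle$. This is the iteration of Liu et al. (2021); see also Shamir et al. (2014). We start it at the average $\bar w^0$, as their analysis does, although their pseudocode starts at zero.

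## 4 THEORETICAL ANALYSIS

Constants in $\lesssim$ and $\asymp$ may depend on $p$ and on the constants in the hypotheses. They never depend on $N,m,M$ or $\delta$. We write $\log(e/\delta)$ in place of $\log(1/\delta)$ so that the bounds make sense near $\delta=1$. The *basic setting* means $f_\rho\in\mathcal H_K$, as in Appendix F of Liu et al. (2021); see Remark 2.

### 4.1 Optimal Learning Rate in Expectation

**Theorem 1.** *In the basic setting, let $\lambda\asymp N^{-1/2}$, $m\lesssim\sqrt N$ and $M\gtrsim\sqrt N$. For every $\delta\in(0,1]$, with probability at least $1-\delta$ over the features,*
$$\mathbb E_{\mathcal D}\,\mathcal E(\bar f^0)-\min_{f\in\mathcal H_K}\mathcal E(f)\lesssim N^{-1/2}\log(e/\delta).$$

This is Theorem 1 of Liu et al. (2021), with one power of the logarithm instead of two. Its general form is Theorem 3 in Appendix A.

### 4.2 Optimal Learning Rates in Probability

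**Theorem 2.** *In the basic setting, let $\lambda\asymp N^{-1/2}$, $m\lesssim\sqrt N/\log(2+N)$ and $M\gtrsim\sqrt N$. For every $p\ge0$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\|\bar f^p-f_\rho\|_\rho^2\lesssim N^{-1/2}\log^{p+2}(e/\delta).$$

This contains their Theorem 2, where $p=0$ and $m\lesssim N^{1/4}$, and their Theorem 3, where $m\lesssim N^{(p+1)/(2p+4)}$. In particular, plain averaging already attains the rate throughout the latter range.

### 4.3 Compared with the Related Work

Table 1: Ingredients of the bound in expectation.

| Step | Liu et al. (2021) | This paper |
|---|---|---|
| Noise | Operator and vector concentration | A second moment |
| Noise-free error | Operator decomposition and concentration | Leave-one-out and a second moment |
| Feature approximation | Quoted; rests on operator concentration and interpolation | Proved from the vector Bernstein inequality |
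| Effective dimension of the features | Quoted | Proved from a trace inequality and a scalar tail bound |

**Novelty and Proof Techniques**

*Compared with Sun & Wu (2021) and Mourtada & Rosasco (2022).* The reduction to noise-free labels and the leave-one-out step follow these papers. The trace form of Lemma 2(a) appears in the second, with a different proof. Neither paper gives what is needed for smoothness $r>1/2$: the first has a smaller range of $m$ and no capacity dependence, and the bias bound of the second saturates at $r=1/2$. We bound the noise-free training error by the population residual alone, with no penalty term. This covers $r\le1$ and does not require $f_\rho$ to lie in the span of the features.

*Compared with Rudi & Rosasco (2017).* We apply the familiar device of sample splitting to the features. The resolvent is bounded using one half and applied to the fluctuation of the other. A spectral cutoff replaces their operator interpolation inequality. Our resolvent identity is a form of the second-order decomposition of Lin et al. (2017).

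*Compared with Liu et al. (2021).* Avoiding operator norms also avoids a logarithm that their Lemma 8 omits. To see that such bounds need it, draw $k$ samples uniformly from $d$ orthonormal vectors and regularize at $1/(2d)$. For any fixed ratio $k/d$, some vector is missed with probability tending to one as $d\to\infty$. The normalized covariance error is then at least $2/3$.

## 5 CONCLUSION

The expected risk of DKRR-RF is controlled by two functions of the features: a population residual and an effective dimension. Neither this reduction nor the bounds on these two quantities need operator concentration. We do not know whether the logarithmic restriction on $m$ in Theorem 2 can be removed with the same dependence on $\delta$.

## A APPENDIX: FAST LEARNING RATES

Put $\psi_\omega=\psi(\cdot,\omega)$. The integral operator of $K$ on $L^2(\rho_{\mathcal X})$ is $L=\mathbb E[\psi_\omega\otimes\psi_\omega]$.

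**Assumption 1.** For some $c\ge1$ and $\gamma\in[0,1]$, we have $\mathcal N(a):=\operatorname{Tr}(L(L+a)^{-1})\le ca^{-\gamma}$ for all $a>0$.

**Assumption 2.** For some $r\in[1/2,1]$, we have $f_\rho=L^rg$ with $\|g\|_\rho\le R$.

In both theorems below,
$$\lambda\asymp N^{-\frac1{2r+\gamma}},\qquad M\gtrsim N^{\frac{1+\gamma(2r-1)}{2r+\gamma}}.\tag{2}$$
Note that $N\lambda\asymp N^{(2r+\gamma-1)/(2r+\gamma)}$.

**Theorem 3.** *Under Assumptions 1–2 and (2), let $m\lesssim N\lambda$. For every $\delta\in(0,1]$, with probability at least $1-\delta$ over the features,*
$$\mathbb E_{\mathcal D}\|\bar f^0-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}\log^{2r}(e/\delta).$$

Since $2r\le2$, this implies Theorem 4 of Liu et al. (2021).

**Theorem 4.** *Under Assumptions 1–2 and (2), let $m\lesssim N\lambda/\log(2+N\lambda)$. For every $p\ge0$ and $\delta\in(0,1]$, with probability at least $1-\delta$,*
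$$\|\bar f^p-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\gamma}}\log^2(e/\delta)\Big(1+\frac{\log(e/\delta)}{N\lambda}\Big)^{2p}.$$

Their condition $m\lesssim(N\lambda)^{(p+1)/(p+2)}$ implies ours. So Theorem 4 gives their Theorem 5 for every $\delta$, and their Theorem 6 whenever $\log(e/\delta)\lesssim(N\lambda)^2$.

**Remark 1.** Their Theorem 6 needs some restriction on $\delta$, and their proof imposes one through its Proposition 7. Take $x$ uniform on $\{0,1\}$, $y=\psi(x,\omega)=x$, $r=1/2$, $\gamma=0$, $\lambda=1/N$ and $m=2$. The problem is one-dimensional. With probability $2^{-N}$, the first machine sees only zeros and the second only ones. Then $\|\bar w^0-w_{\mathcal D}\|\to1/2$, and each round multiplies this difference by about $-N/4$. At $\delta=2^{-N-1}$, the resulting squared error $\asymp N^{2p}$ exceeds $N^{-1}\log^{p+2}(1/\delta)$ in order when $p\ge2$.

## B APPENDIX: NOTATION AND PRELIMINARY

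We use (2) in the form
$$\lambda^{-\gamma}/N\asymp\lambda^{2r},\qquad N\lambda\gtrsim\lambda^{-\gamma}\gtrsim1,\qquad M\lambda\gtrsim\lambda^{-\gamma(2r-1)}\gtrsim1.\tag{3}$$

Define $S:\mathbb R^M\to L^2(\rho_{\mathcal X})$ by $Sw=\langle w,\phi(\cdot)\rangle$, and put
$$C=S^*S=\mathbb E_x[\phi(x)\phi(x)^\top],\qquad L_M=SS^*=\frac1M\sum_{l=1}^M\psi_{\omega_l}\otimes\psi_{\omega_l}.$$
Write $d_a(\Sigma)=\operatorname{Tr}(\Sigma(\Sigma+a)^{-1})$ and $\mathcal N_M(a)=d_a(C)=d_a(L_M)$. The population ridge solution and its residual are
$$u_a=S^*(L_M+a)^{-1}f_\rho,\qquad e_a=f_\rho-Su_a=a(L_M+a)^{-1}f_\rho .$$
Hence $S^*e_a=au_a$, and $\|e_a\|_\rho$ is nondecreasing in $a$.

**Lemma 1** (Bernstein's inequality; Pinelis, 1994). *Let $Z_1,\dots,Z_k$ be i.i.d. in a separable Hilbert space, with $\|Z_i\|\le b$ and $\mathbb E\|Z_i\|^2\le\sigma^2$. For $t>0$, with probability at least $1-2e^{-t}$,*
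$$\Big\|\frac1k\sum_iZ_i-\mathbb EZ_1\Big\|\le2\sigma\sqrt{t/k}+2bt/k .$$

For real $Z_i\in[0,b]$, taking $\sigma^2=b\,\mathbb EZ_1$ gives $\frac1k\sum_iZ_i\le2\mathbb EZ_1+3bt/k$.

The next lemma will be applied both to the data, with $v=\phi(x)$, and to the features, with $v=\psi_\omega$.

**Lemma 2.** *Let $v_1,\dots,v_k$ be i.i.d. in a separable Hilbert space, with $\|v_i\|\le\tau$. Put $\Sigma=\mathbb E[v_1\otimes v_1]$ and $\hat\Sigma=\frac1k\sum_iv_i\otimes v_i$. For $a,t>0$, put $A=\Sigma+a$, $\hat A=\hat\Sigma+a$ and $\beta=\tau^2/(ka)$.*

*(a) $\mathbb E\hat A^{-1}\preceq(1+\beta)A^{-1}$.*

*(b) For each fixed $u$, with probability at least $1-2e^{-t}$,*
$$\langle u,\hat A^{-1}u\rangle\le\big(2+4(\sqrt{\beta t}+\beta t)^2\big)\langle u,A^{-1}u\rangle .$$

*(c) Always $d_a(\hat\Sigma)\le d_a(\Sigma)+\operatorname{Tr}(\hat\Sigma A^{-1})$. With probability at least $1-2e^{-t}$, the right side is at most $3d_a(\Sigma)+3\beta t$.*

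*Proof.* Let $\Delta=\Sigma-\hat\Sigma$. Substituting $A=\hat A+\Delta$ gives
$$A\hat A^{-1}A=A+\Delta+\Delta\hat A^{-1}\Delta\preceq A+\Delta+\Delta^2/a.\tag{4}$$

(a) We have $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\preceq\tau^2\Sigma/k$. So the right side of (4) has mean at most $(1+\beta)A$.

(b) Put $z=A^{-1}u$ and $s^2=\langle z,Az\rangle=\langle u,A^{-1}u\rangle$. Since $\Delta\preceq A$, (4) gives $\langle u,\hat A^{-1}u\rangle\le2s^2+\|\Delta z\|^2/a$. Bound $\|\Delta z\|$ by Lemma 1 with $Z_i=\langle v_i,z\rangle v_i$, $\sigma=\tau s$ and $b=\tau^2s/\sqrt a$.

(c) Let $P=\hat\Sigma\hat A^{-1}$. From $\hat A^{-1}=A^{-1}+\hat A^{-1}\Delta A^{-1}$ we get
$$\operatorname{Tr}P=\operatorname{Tr}(\hat\Sigma A^{-1})+\operatorname{Tr}(P\Sigma A^{-1})-\operatorname{Tr}(P\hat\Sigma A^{-1}).$$
The second trace on the right is at most $d_a(\Sigma)$ because $P\preceq I$. The third is nonnegative because $P\hat\Sigma\succeq0$. The first is the average of the variables $\langle v_i,A^{-1}v_i\rangle\in[0,\tau^2/a]$, which have mean $d_a(\Sigma)$. Apply the scalar form of Lemma 1. □

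## C APPENDIX: PROOF OF THEOREM 3

### C.1 Error Decomposition for DKRR-RF in Expectation

**Proposition 1.** *Fix the features and any $\lambda>0$, and put $\kappa=\tau^2/(n\lambda)$. Then*
$$\mathbb E_{\mathcal D}\|\bar f^0-f_\rho\|_\rho^2\le2(1+\kappa)^3\|e_\lambda\|_\rho^2+(1+\kappa)\frac{\zeta^2\mathcal N_M(\lambda)}N .$$

*Proof.* **Noise.** Let $w_j^\diamond$ be the local solution with labels $f_\rho(x_i)$, and let $\varepsilon_i=y_i-f_\rho(x_i)$. Then
$$\bar w^0=\frac1m\sum_jw_j^\diamond+\frac1N\sum_j\sum_{i\in\mathcal D_j}\varepsilon_iA_j^{-1}\phi(x_i).$$
Given the inputs, the $\varepsilon_i$ are independent and centered, with variance at most $\zeta^2$. The cross terms therefore vanish. By convexity and symmetry of the machines,
$$\mathbb E\|\bar f^0-f_\rho\|_\rho^2\le\mathbb E\|f_\rho-Sw_1^\diamond\|_\rho^2+\frac{\zeta^2}N\,\mathbb E\operatorname{Tr}(CA_1^{-1}C_1A_1^{-1}).$$
Since $C_1\preceq A_1$, Lemma 2(a) bounds the expected trace by $(1+\kappa)\mathcal N_M(\lambda)$.

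**From test error to training error.** Add an independent input $x_0$ to the inputs $x_1,\dots,x_n$ of the first machine. Let $w^+$ minimize
$$\sum_{i=0}^n\big(f_\rho(x_i)-\langle w,\phi(x_i)\rangle\big)^2+n\lambda\|w\|^2,$$
and put $e^+=f_\rho-Sw^+$. Subtracting the normal equations of $w^+$ and $w_1^\diamond$ gives $nA_1(w^+-w_1^\diamond)=e^+(x_0)\phi(x_0)$. Hence
$$(f_\rho-Sw_1^\diamond)(x_0)=\big(1+\tfrac1n\langle\phi(x_0),A_1^{-1}\phi(x_0)\rangle\big)\,e^+(x_0).$$
The factor lies in $[1,1+\kappa]$. Let $\|\cdot\|_+$ be the empirical $L^2$ norm on the $n+1$ inputs. Since $w^+$ is symmetric in these inputs,
$$\mathbb E\|f_\rho-Sw_1^\diamond\|_\rho^2\le(1+\kappa)^2\,\mathbb E\|e^+\|_+^2 .$$

**Training error.** Put $a=n\lambda/(n+1)$, and let $C_+$ be the empirical covariance of the $n+1$ feature vectors. The normal equation for $w^+$ reads
$$(C_++a)(w^+-u_a)=\xi,\qquad \xi:=\frac1{n+1}\sum_{i=0}^ne_a(x_i)\phi(x_i)-au_a .$$
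Because $au_a=S^*e_a$, the vector $\xi$ is a centered i.i.d. average. Therefore
$$\mathbb E\|S(w^+-u_a)\|_+^2\le\mathbb E\langle\xi,(C_++a)^{-1}\xi\rangle\le\frac{\mathbb E\|\xi\|^2}a\le\frac{\tau^2\|e_a\|_\rho^2}{(n+1)a}=\kappa\|e_a\|_\rho^2 .$$
As $e^+=e_a-S(w^+-u_a)$ and $a\le\lambda$, we obtain $\mathbb E\|e^+\|_+^2\le2(1+\kappa)\|e_\lambda\|_\rho^2$. □

### C.2 The Random Features

**Proposition 2.** *Under Assumptions 1–2 and (2), let $t\ge1$ and $\mu=t\lambda$. With probability at least $1-10e^{-t}$,*
$$\mathcal N_M(\lambda)\lesssim\lambda^{-\gamma}+t\qquad\text{and}\qquad\|e_\lambda\|_\rho\le\|e_\mu\|_\rho\lesssim\mu^r .$$

*Proof.* The first bound follows from Lemma 2(c) and $M\lambda\gtrsim1$. For the second we may assume $M\ge2$, since otherwise $\mu\gtrsim1$ and $\|e_\mu\|_\rho\le\zeta$ suffices. All norms in this proof are those of $L^2(\rho_{\mathcal X})$.

Let $h=(L+\mu)^{-1}L^rg$, so that $\|h\|\le R\mu^{r-1}$. Since $f_\rho=(L+\mu)h$,
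$$e_\mu=\mu h+\mu(L_M+\mu)^{-1}(L-L_M)h.\tag{5}$$
The first term has norm at most $R\mu^r$.

**Splitting the features.** Divide the features into two groups, each of size at least $M/3$, with empirical operators $L_1$ and $L_2$. Then $(L-L_M)h$ is a convex combination of the vectors $\xi_i=(L-L_i)h$, and $L_M+\mu\succeq(L_i+\mu)/3$ for $i=1,2$.

The vector $\xi_1$ is independent of $L_2$. Condition on it and apply Lemma 2(b) to the second group with $a=\mu$. Here $\beta t\le3\tau^2/(M\lambda)\lesssim1$, so
$$\|\mu(L_M+\mu)^{-1}\xi_1\|^2\le\mu\langle\xi_1,(L_M+\mu)^{-1}\xi_1\rangle\le3\mu\langle\xi_1,(L_2+\mu)^{-1}\xi_1\rangle\lesssim\|W\xi_1\|^2,\tag{6}$$
where $W=\sqrt\mu\,(L+\mu)^{-1/2}$ is a deterministic contraction.

**A vector average.** The vector $-W\xi_1$ is a centered average of copies of $Z=\langle\psi_\omega,h\rangle W\psi_\omega$, and $\|Z\|\le\tau^2R\mu^{r-1}$. Also
$$\mathbb E\|W\psi_\omega\|^2=\mu\mathcal N(\mu)\le\eta:=c\mu\lambda^{-\gamma}.$$
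Write $h=h_-+h_+$, where $h_-$ corresponds to the eigenvalues of $L$ that are at most $\eta$. Since $1/2\le r\le1$,
$$\langle h_-,Lh_-\rangle\le R^2\eta^{2r-1},\qquad\|h_+\|^2\le R^2\eta^{2r-2}.$$
Using $\|W\psi_\omega\|\le\tau$ for the first part and $|\langle\psi_\omega,h_+\rangle|\le\tau\|h_+\|$ for the second gives
$$\mathbb E\|Z\|^2\le2\tau^2\langle h_-,Lh_-\rangle+2\tau^2\|h_+\|^2\eta\le4\tau^2R^2\eta^{2r-1}.$$
By Lemma 1, the identity $t/M=\mu/(M\lambda)$, and (3),
$$\|W\xi_1\|\lesssim\sqrt{\frac{\eta^{2r-1}t}M}+\frac{\mu^{r-1}t}M\lesssim\mu^r\Bigg(\sqrt{\frac{\lambda^{-\gamma(2r-1)}}{M\lambda}}+\frac1{M\lambda}\Bigg)\lesssim\mu^r .$$
Exchange the two groups to treat $\xi_2$, and substitute into (6) and (5). We used five events, each failing with probability at most $2e^{-t}$. □

### C.3 Proof of Theorem 3

The condition $m\lesssim N\lambda$ says that $\kappa\lesssim1$. With $t=\log(10/\delta)$, Propositions 1 and 2 and (3) give
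$$\mathbb E_{\mathcal D}\|\bar f^0-f_\rho\|_\rho^2\lesssim(t\lambda)^{2r}+\frac{\lambda^{-\gamma}+t}N\lesssim t^{2r}\lambda^{2r}.\qquad\square$$

## D APPENDIX: PROOF OF THEOREM 4

This appendix is not needed for Theorems 1 and 3. It uses two more published inequalities, in the manner of the single-machine analysis of Hsu et al. (2014).

**Lemma 3** (Tropp, 2015, Theorem 7.7.1, applied to both signs). *Let $X_i$ be independent centered symmetric random matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq V$. For $x\ge\|V\|^{1/2}+b/3$,*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(\frac{-x^2}{2\|V\|+2bx/3}\Big).$$

**Lemma 4** (Hsu et al., 2012). *Suppose $\mathbb Ee^{\langle\alpha,\varepsilon\rangle}\le e^{\zeta^2\|\alpha\|^2/2}$ for all $\alpha$. For a fixed matrix $G$ and $t>0$, with probability at least $1-e^{-t}$,*
$$\|G\varepsilon\|^2\le\zeta^2\big(2\operatorname{Tr}(GG^\top)+3t\|GG^\top\|\big).$$

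Put
$$t=\log(20/\delta),\quad\mu=t\lambda,\quad\nu=\lambda+t/N,\quad\Lambda=\nu/\lambda\lesssim t,\quad B=C+\nu,\quad\|w\|_B=\|B^{1/2}w\|.$$
By Lemma 2(b), with probability at least $1-2e^{-t}$,
$$\|u_\mu\|^2\le\langle f_\rho,(L_M+\mu)^{-1}f_\rho\rangle\lesssim\langle f_\rho,(L+\mu)^{-1}f_\rho\rangle\lesssim1,$$
and then $\|e_\mu\|_\infty\le\zeta+\tau\|u_\mu\|\lesssim1$. Fix features for which this bound and Proposition 2 hold.

### D.1 Error Decomposition in Probability

**Proposition 3.** *Let $J_j=\|B^{1/2}A_j^{-1}B^{1/2}\|$ and $J=\frac1m\sum_jJ_j$. With probability at least $1-2e^{-t}$, we have $J\lesssim\Lambda$ and $\|B^{-1/2}A_{\mathcal D}B^{-1/2}\|\lesssim1$.*

*Proof.* Put $Q=1+\mathcal N_M(\lambda)\lesssim N\nu$. The function $x/\log(2+x)$ is increasing, so the condition on $m$ gives $\log(8Q)/n\lesssim\nu$.

Let $\hat C$ be the empirical covariance of $k$ samples. For $s\ge0$, set
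$$a=a_k(s):=\nu+10\tau^2(\log(8Q)+s)/k,\qquad\beta=\tau^2/(ka)\le1/10.$$
The matrices $X_i=\frac1k(C+a)^{-1/2}(\phi(x_i)\phi(x_i)^\top-C)(C+a)^{-1/2}$ satisfy $\|X_i\|\le\beta$ and $\sum_i\mathbb EX_i^2\preceq\beta C(C+a)^{-1}$. Let $V$ be this last matrix with its top eigenvalue raised to $\beta$, so that $\operatorname{Tr}V/\|V\|\le Q$. Lemma 3 with $x=1/2$ shows that
$$\tfrac12(C+a)\preceq\hat C+a\preceq\tfrac32(C+a)\tag{7}$$
fails with probability at most $8Qe^{-1/(10\beta)}\le e^{-s}$. Taking $k=N$ and $s=t$ proves the second claim, since $a_N(t)\lesssim\nu$.

For $k=n$, (7) gives $B\preceq2(C_j+a)\preceq(2a/\lambda)A_j$. Thus the independent variables $J_j$ are stochastically dominated by $2a_n(E_j)/\lambda$, where the $E_j$ are independent standard exponentials. Since $\mathbb Ee^{E_j/2}=2$, Markov's inequality gives $\sum_jE_j\le2(m+t)$ with probability at least $1-e^{-t}$. With at least this probability,
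$$\lambda J\lesssim\nu+\log(8Q)/n+(m+t)/N\lesssim\nu.\qquad\square$$

**Proposition 4.** *On the event of Proposition 3, outside a further set of probability at most $6e^{-t}$,*
$$\|\bar w^0-u_\mu\|_B+\|w_{\mathcal D}-u_\mu\|_B\lesssim t\lambda^r .$$

*Proof.* Let $\|\cdot\|_{\mathcal D}$ denote the empirical $L^2$ norm on $\mathcal D$. By Lemma 2(c) and Lemma 1, except with probability $4e^{-t}$,
$$\frac1m\sum_jd_\lambda(C_j)\le\mathcal N_M(\lambda)+\operatorname{Tr}\big(C_{\mathcal D}(C+\lambda)^{-1}\big)\lesssim\lambda^{-\gamma}+t,$$
$$\|e_\mu\|_{\mathcal D}^2\lesssim\min\{1,\ \mu^{2r}+t/N\}\lesssim\mu .$$
Let $\Gamma$ be the matrix with columns $A_j^{-1}\phi(x_i)/N$ for $i\in\mathcal D_j$, $j\le m$. The normal equations give
$$\bar w^0-u_\mu=\Gamma\varepsilon+\frac1m\sum_jA_j^{-1}\frac1n\sum_{i\in\mathcal D_j}e_\mu(x_i)\phi(x_i)-\lambda Hu_\mu=:T_1+T_2-T_3 .$$

For $T_1$, note that $\Gamma\Gamma^\top=\frac1{Nm}\sum_jA_j^{-1}C_jA_j^{-1}\preceq H/N\preceq JB^{-1}/N$. Hence
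$$N\operatorname{Tr}(B\Gamma\Gamma^\top)\le\operatorname{Tr}(CH)+\frac\Lambda m\sum_jd_\lambda(C_j)\lesssim\Lambda(\lambda^{-\gamma}+t).$$
Given the inputs, $\varepsilon$ satisfies the hypothesis of Lemma 4 by Hoeffding's lemma. Taking $G=B^{1/2}\Gamma$ yields $\|T_1\|_B^2\lesssim\Lambda(\lambda^{-\gamma}+t)/N\lesssim t^2\lambda^{2r}$.

For $T_2$, Cauchy–Schwarz and $C_j\preceq A_j$ give $\|A_j^{-1/2}\frac1n\sum_{i\in\mathcal D_j}e_\mu(x_i)\phi(x_i)\|\le\|e_\mu\|_{\mathcal D_j}$. Cauchy–Schwarz over $j$ then gives
$$\|T_2\|_B^2\le J\|e_\mu\|_{\mathcal D}^2\lesssim\mu^{2r}+\frac tN+\frac t{N\lambda}\,\mu\lesssim t^2\lambda^{2r}.$$

For $T_3$, use $\lambda u_\mu=S^*e_\mu/t$ and $\|B^{-1/2}S^*\|\le1$ to get $\|T_3\|_B\le J\|e_\mu\|_\rho/t\lesssim t\lambda^r$.

Finally, $A_{\mathcal D}=\frac1m\sum_jA_j\succeq\frac1m\sum_jB/J_j\succeq B/J$. So the same three estimates apply to $w_{\mathcal D}$, with $\mathcal D$ as a single block and one more use of Lemma 4. □

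### D.2 Proof of Theorem 4

All the events above hold together with probability at least $1-20e^{-t}=1-\delta$. By (1), $\bar w^p-w_{\mathcal D}=(I-HA_{\mathcal D})^p(\bar w^0-w_{\mathcal D})$. By Proposition 3,
$$\|B^{1/2}(I-HA_{\mathcal D})B^{-1/2}\|\le1+J\,\|B^{-1/2}A_{\mathcal D}B^{-1/2}\|\lesssim\Lambda .$$
Propositions 2 and 4 now give
$$\|\bar f^p-f_\rho\|_\rho\le\|\bar w^p-w_{\mathcal D}\|_B+\|w_{\mathcal D}-u_\mu\|_B+\|e_\mu\|_\rho\lesssim\Lambda^pt\lambda^r.\qquad\square$$

## E APPENDIX: PROOF OF THEOREMS 1 AND 2

If $f_\rho\in\mathcal H_K$, then Assumption 2 holds with $r=1/2$, and the excess risk of $f$ is $\|f-f_\rho\|_\rho^2$. Assumption 1 holds with $\gamma=1$ because $\operatorname{Tr}L\le\tau^2$. So Theorem 1 is a case of Theorem 3.

For Theorem 2, put $\ell=\log(e/\delta)$. If $\ell\le N$, then $(1+\ell/(N\lambda))^2\lesssim\ell$, and Theorem 4 applies. If $\ell>N$, a deterministic bound suffices. Comparing each ridge objective with its value at zero gives $\|w_j\|,\|w_{\mathcal D}\|\le\zeta/\sqrt\lambda$. Also $\|I-HA_{\mathcal D}\|\le2+\tau^2/\lambda$. Hence
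$$\|\bar f^p-f_\rho\|_\rho^2\lesssim\lambda^{-2p-1}\asymp N^{p+1/2}\le N^{-1/2}\ell^{p+2}.\qquad\square$$

**Remark 2.** The main text of Liu et al. (2021) mentions only that a risk minimizer in $\mathcal H_K$ exists, while their proof takes $f_\rho\in\mathcal H_K$. For general bounded features, existence alone is not enough.

Let $x=(s,k)$, with $s$ uniform on $\{1,2\}$ and, independently, $\mathbb P(k)=q_k=1/(k(k+1))$ for $k\ge1$. Let $y=2$ if $s=1$ and $y=-1$ if $s=2$. Let $\psi(x,\omega)=s\,\omega(k)$, where the $\omega(k)$ are independent random signs. Since $\mathbb E[sy\mid k]=0$, the minimizer is zero and the excess risk is $\|\bar f^0\|_\rho^2$.

Take $n=m=1/\lambda$. As $M\to\infty$, a local estimator converges at $(s,k)$ to $s\alpha_k$, where $\alpha_k=\sum s_iy_i/(1+\sum s_i^2)$ and the sums run over the local points with index $k$. Each such point contributes conditional mean $\frac1{2+T}-\frac1{5+T}>0$, where $T$ is the sum of $s_i^2$ over the others. Thus
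$$\mathbb E\alpha_k\ge\tfrac3{10}\,nq_k(1-q_k)^{n-1}\gtrsim1\qquad\text{for }\sqrt n\le k\le2\sqrt n .$$
These indices carry mass $\asymp n^{-1/2}$. By Jensen's inequality and Fatou's lemma, almost surely $\liminf_{M\to\infty}\mathbb E_{\mathcal D}\|\bar f^0\|_\rho^2\gtrsim N^{-1/4}$.
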